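# Online Allocation from One Sample with Arbitrarily Many Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online allocation of $n$ independent requests in adversarial order, given one sample from each request distribution or from a random $p$-fraction of them. Faw, Singla and Wang obtained $(1\pm\epsilon)$ guarantees with budgets logarithmic in the number of resources, by simulating a random-order algorithm on the samples. We give two reductions that start from an arbitrary *offline* algorithm and allow any number of resources.

The error of the first reduction is governed by that of independent randomized rounding. It recovers the known bounds and extends them to semidefinite budgets and to constraints of bounded VC dimension. For mixed packing-covering it is optimal for *every* family of resources, up to constant factors in the error and the relative tolerance. In that sense, one sample per distribution is as good as knowing the distributions.

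The second reduction is for packing with 0/1 loads, a common capacity, and one sample from every distribution. It needs no uniform convergence. If the hindsight optimum is always a $(1-\epsilon)$-fraction of the LP optimum at some capacity $B_0\ge1/\epsilon$, then it is $(1-O(\epsilon))$-competitive at capacity $\mathrm{poly}(B_0,\log n)$. This covers requests for convex regions of $\mathbb R^d$, where the VC dimension is unbounded.

## 1 Introduction

In online allocation, $n$ requests arrive one at a time. Each offers a menu of decisions, each decision loads some resources, and a decision must be fixed before the next request appears. *Resource Allocation* maximizes value within budgets. *Load Balancing* minimizes the largest load. *Mixed Packing-Covering* keeps every load between given bounds.

When the requests are independent and their distributions are known, one recipe handles all three problems: solve the ex-ante linear program and round it independently. Two well-studied models replace this knowledge by data.

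**(i) Single-sample prophet model (SSPI).** The algorithm sees one independent sample from each distribution [AKW14]. Ghuge, Singla and Wang [GSW25] gave the first $(1-\epsilon)$ guarantee for Resource Allocation in this model.

**(ii) $p$-Sample model.** The requests are deterministic, and a random $p$-fraction of them is shown in advance. Load Balancing and Mixed Packing-Covering were studied here in [AFGS22, GM26].

Faw, Singla and Wang [FSW26] unified the two as the *$p$-Preview* model. They showed that budgets of order $p^{-1}\epsilon^{-2}\log(m/\epsilon)$ suffice for $m$ resources. Their reduction runs a random-order algorithm on the samples. Its analysis applies a martingale inequality to each resource and takes a union bound.

The number of resources can be a poor measure of difficulty. A semidefinite budget has one constraint for every direction. Licensing regions of a map has one constraint for every point. Such systems can be easy when the distributions are known. However, martingales can behave much worse than independent sums. Even for intervals on a line, the reduction of [FSW26] can turn a random-order algorithm of makespan $1$ into an online algorithm of makespan $\Omega(n)$ (Proposition 7.1). We therefore ask:

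> *Does one sample suffice for every system of constraints on which LP rounding succeeds?*

### 1.1 Main Results

A *resource system* has a set $\Theta$ of decisions and an arbitrary set $F$ of resources with budgets $B_f>0$. Decision $\theta$ has load vector $a(\theta)\in\mathbb R^F_{\ge0}$. Put $\|z\|=\sup_f|z_f|/B_f$. For a relative tolerance $\eta\ge0$, define

$$d_\eta(u,w)=\sup_{f\in F}\frac{\max\{0,\ u_f-e^\eta w_f,\ w_f-e^\eta u_f\}}{B_f}.$$

Write $[X]_r=(\mathbb E|X|^r)^{1/r}$. The *rounding error* of the system is

$$\mathrm{Err}_n(\eta,r)=\sup\Big[d_\eta\Big(\sum_{t\le n}a(X_t),\ \sum_{t\le n}\mathbb E\,a(X_t)\Big)\Big]_r ,$$

where the supremum is over independent random decisions $X_1,\dots,X_n$.

Below, $L$ is the algorithm's total load and $\mathsf{Opt}$ is the ex-ante LP optimum. This benchmark is at least as strong as the expected hindsight optimum. In Mixed Packing-Covering we allow any convex target set $\mathcal C$ that the LP can reach, and we measure $\mathrm{viol}_\eta(L)=\inf_{c\in\mathcal C}d_\eta(L,c)$. All implicit constants are absolute.

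**Theorem 1.1 (Arbitrary resource systems).** *Fix a resource system, $\epsilon\in(0,1/5]$, $\eta\in[0,1]$ and $r\ge1$. In the $p$-Preview model, one call to an offline algorithm per request gives the following guarantees.*

1. *Resource Allocation. Suppose $\mathrm{Err}_{pn}(\epsilon/100,\ln(2/\epsilon))\le c_0\epsilon p$ for a small constant $c_0$. Then an offline $\alpha$-approximation, $\alpha\le1$, gives expected value at least $(\alpha-5\epsilon)\mathsf{Opt}$.*
2. *Load Balancing. An offline $\alpha$-approximation, $\alpha\ge1$, gives $[(\|L\|-\alpha e^{7\eta}\mathsf{Opt})_+]_r=O(\alpha\,\mathrm{Err}_{pn}(\eta,r)/p)$.*
3. *Mixed Packing-Covering. An exact offline algorithm gives $[\mathrm{viol}_{7\eta}(L)]_r=O(\mathrm{Err}_{pn}(\eta,r)/p)$.*

Appendix A bounds the rounding error in three cases, which gives these sufficient budgets for part 1.

| Resource system | Budget, up to a constant |
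|---|---|
| $m$ resources with loads in $[0,1]$ | $p^{-1}\epsilon^{-2}\log(m/\epsilon)$ |
| $m\times m$ loads $0\preceq X\preceq I$, with $\sum X\preceq BI$ | $p^{-1}\epsilon^{-2}\log(m/\epsilon)$ |
| 0/1 loads, resources of VC dimension $d$ | $p^{-1}\epsilon^{-2}(d\log 2n+\log(1/\epsilon))$ |

The first row is the bound of [FSW26]. Parts 2 and 3 with $r=\ln(1/\delta)$ recover their high-probability guarantees.

Part 3 is optimal for each resource system separately.

**Theorem 1.2 (Tightness).** *Fix a resource system, $n\ge2$, $\eta\in[0,1/20]$ and $r\ge1$. Every online algorithm has Mixed Packing-Covering instances, always feasible in hindsight, on which:*

1. *$[\mathrm{viol}_\eta(L)]_r=\Omega(\mathrm{Err}_n(10\eta,r))$, even if the distributions are known;*
2. *$[\mathrm{viol}_\eta(L)]_r=\Omega(\mathrm{Err}_{pn}(10\eta,r)/p)$ in the $p$-Sample model, for $p\le1/2$.*

Thus the worst-case violation with one sample at tolerance $70\eta$ is at most a constant times that with known distributions at tolerance $\eta$. At $\eta=0$, both packing-covering proofs also allow signed loads. They then determine the optimal distance to a convex target, up to a constant, in every norm.

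A small rounding error is a uniform convergence property: every load stays near its mean. Packing asks for less, since only the largest load matters. Our second reduction assumes only that the LP is a good relaxation *offline*. A *set system* is a resource system with 0/1 loads and one common capacity.

**Theorem 1.3 (A small LP gap suffices).** *Fix a set system, $\epsilon>0$ and $B_0\ge1/\epsilon$. Suppose that at capacity $B_0$, every Resource Allocation instance has expected integral hindsight optimum at least $(1-\epsilon)\mathsf{Opt}$. Then at every capacity $B\ge\mathrm{poly}(B_0,\log n)$, an SSPI algorithm obtains expected value $(1-O(\epsilon))\mathsf{Opt}$. The polynomial does not depend on the system.*

For example, let the decisions be compact convex subsets of $\mathbb R^d$, and let each point be covered at most $B$ times. For $d\ge2$ the rounding error can be $\Omega(n/B)$, so Theorem 1.1 gives nothing. Nevertheless, capacity $\mathrm{poly}(d,1/\epsilon,\log n)$ suffices (Corollary 6.5). We have not optimized these polynomials.

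### 1.2 Our Techniques

**Direct substitution fails.** A natural rule swaps request $t$ for its sample, solves the resulting instance offline, and follows the decision made for $t$. Its loads are correct in expectation, but its decisions can be badly correlated.

For example, identify both the requests and the machines with $\mathbb F_2^k$. Give request $t$ a fair bit $z_t$, and let it use any machine. Sending $t$ to machine $t+\sum_i z_i\,i$ is an optimal offline rule. Under substitution, all requests whose bit differs from their sample's go to the same machine.

**Using a random half of the samples.** We let each request solve its offline problem together with a fresh random half of the samples, called its *bag*. For a fixed bag, the samples outside it form an independent test set. They predict the online load with the accuracy of independent sampling.

The prediction for one bag may be terrible. However, its average over all bags is exactly an average of offline solutions, because a bag together with one test sample is just another random subset of the samples. Convexity then transfers the offline guarantee.

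**Packing without uniform convergence.** For Theorem 1.3, the overloaded resource may depend on the samples in a way that no test set detects. We instead count tuples of decisions that share a resource. An entropy argument shows that an overload creates many such tuples even among *independent* decisions. A hypergraph container argument shows that a small LP gap makes such tuples rare.

### 1.3 Further Related Work

**Online allocation.** Near-optimal random-order algorithms use re-solving [KRTV18] or online learning [AD15, GM16]. In the single-sample setting, [GSW25] solves LPs on random parts of the sample to estimate consumption. Other work on sample access treats generalized-mean objectives [YKK26] and anonymous prices [TW26]. Constant-factor single-sample guarantees are known for XOS buyers [DKL+24, CZ26] and matroids [ABHM26].

**Borrowed ideas.**

- Averaging over subsamples and testing on the omitted points is Breiman's bagging [Bre96]. Our use of it was inspired by the semigroup formula of Ivanisvili, van Handel and Volberg [IHV20], which also replaces martingales by independent sums.
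- The rounding error is a form of offset Rademacher complexity [LRS15]. The gap between independent and sequential uniform laws is studied in [RST15].
- Containers were introduced in [BMS15, ST15]. Lemma 6.1 adapts the short arguments of [CS24, NP24].
- The LP scaling step in Lemma 4.1 and the groups of identical requests in Section 7 come from [FSW26].

## 2 Model and Preliminaries

To avoid measurability questions, we take $\Theta$ finite. No bound depends on its size. It contains a null decision $\phi$ with zero load, and every $\|a(\theta)\|$ is finite.

A request consists of a nonempty menu in $\Theta$ and nonnegative values for its decisions. In Resource Allocation, every menu contains $\phi$ at value zero. The requests $\gamma_t\sim\mathcal D_t$ are independent.

In the **$p$-Preview model**, a uniformly random set $S\subseteq[n]$ of size $s=pn\ge1$ is drawn. The algorithm sees $S$ and independent samples $\tilde\gamma_t\sim\mathcal D_t$ for $t\in S$. SSPI is the case $p=1$, and $p$-Sample is the case of point masses. For the analysis we also draw unseen samples for $t\notin S$.

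A *policy* chooses the decision for $t$ from $t$, $\gamma_t$ and private coins. The LP benchmarks are as follows.

- In Resource Allocation, $\mathsf{Opt}$ is the supremum of the expected value over policies whose mean load has norm at most $1$. We assume it is finite.
- In Load Balancing, $\mathsf{Opt}$ is the least norm of a policy's mean load.
- In Mixed Packing-Covering, the mean load of some policy is promised to lie in $\mathcal C$.

An *offline rule* $\mathcal A$ receives a set of indexed requests and a random seed, and selects a decision from each menu. Offline approximation factors are relative to the integral optimum. For Load Balancing they are required to hold for every seed.

We omit $(\eta,r)$ from $\mathrm{Err}$ when they are fixed. We will use the identity

$$d_\eta(u,w)=\frac{1+e^\eta}{2}\,\sup_f\frac{\big(|u_f-w_f|-\tanh(\eta/2)(u_f+w_f)\big)_+}{B_f}.\tag{1}$$

**Lemma 2.1.**

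- (a) *As a function of the pair $(u,w)$, $d_\eta$ is positively homogeneous and subadditive, and it satisfies Jensen's inequality.*
- (b) *If $\eta=\sum_{i=1}^k\eta_i$, then $d_\eta(u_0,u_k)\le e^\eta\sum_i d_{\eta_i}(u_{i-1},u_i)$.*
- (c) *$\mathrm{Err}_n$ is nondecreasing and subadditive in $n$. In particular, $\mathrm{Err}_n\le2\,\mathrm{Err}_s/p$.*
- (d) *For fixed decisions $\theta_1,\dots,\theta_N$ and a uniformly random $h$-subset $I\subseteq[N]$,*
$$\Big[d_\eta\Big(\sum_{i\in I}a(\theta_i),\ \frac hN\sum_{i\le N}a(\theta_i)\Big)\Big]_r\le\mathrm{Err}_h .$$

*Proof.* Part (a) holds because $d_\eta$ is a supremum of linear functions. For (b), chain the inequalities $u_{i-1,f}\le e^{\eta_i}u_{i,f}+B_f\,d_{\eta_i}(u_{i-1},u_i)$, and then chain them in the reverse direction. For (c), pad with null decisions, or split the sum and use (a).

For (d), draw $h$ indices with replacement and extend the distinct ones at random to an $h$-set $I$. This set is uniform. Given $I$, each member has expected multiplicity $1$ by symmetry. So the sum over $I$ is a conditional expectation of a sum of $h$ independent loads, and Jensen's inequality applies. This is Hoeffding's comparison [Hoe63]. ∎

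## 3 Online Allocation via Offline Algorithms

Put $\ell=\lceil s/2\rceil$ and $q=\ell/n$, so that $q\ge p/2$.

> **Algorithm 1.** When request $t$ arrives:
> 1. Draw a uniformly random $(\ell-1)$-subset $T_t$ of $S\setminus\{t\}$.
> 2. Run $\mathcal A$ with a fresh seed on $(\tilde\gamma_i)_{i\in T_t}$ together with $\gamma_t$.
> 3. Take the decision $\theta_t$ that $\mathcal A$ gives to $t$.

The algorithm ignores earlier arrivals, so it is online-history independent in the sense of [FSW26]. Let $L=\sum_ta(\theta_t)$.

**Definition 3.1.** Let $U\subseteq[n]$ be a random set. An online algorithm *imitates $\mathcal A$ on $U$* if two conditions hold for every $t$:

1. The pair $(\gamma_t,\theta_t)$ has the law of request $t$ and its decision when $\mathcal A$ runs on fresh requests indexed by $U$, conditioned on $t\in U$.
2. The family $(\theta_i)_{i\ne t}$ is independent of $\gamma_t$.

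By symmetry, $T_t$ is a uniform $(\ell-1)$-subset of $[n]\setminus\{t\}$. Hence Algorithm 1 imitates $\mathcal A$ on a uniform $\ell$-subset.

Let $\mathcal G$ be generated by $S$, all samples and all requests. Let $U$ be a uniform $\ell$-subset of $S$, and let $W$ be the load of $\mathcal A$ on $(\tilde\gamma_i)_{i\in U}$. Define

$$M=\mathbb E[W/q\mid\mathcal G].$$

This is an average of rescaled offline solutions.

**Theorem 3.2 (Transfer).** *For every offline rule, resource system, $\eta\in[0,1]$ and $r\ge1$,*

$$[d_{5\eta}(L,M)]_r=O(\mathrm{Err}_s/p).$$

*Proof.* Put $k=\ell-1$, $h=s-k$ and $N=n-k$. Then $k\le h$, $s/2\le h\le s$ and $N\ge n/2$.

Draw a uniform $k$-subset $T$ of $S$ and a seed $\omega$. For $t\notin T$, let $x_t$ be the load assigned to $t$ when $\mathcal A$ runs with seed $\omega$ on $(\tilde\gamma_i)_{i\in T}$ and $\gamma_t$. Define $\tilde x_t$ in the same way using $\tilde\gamma_t$. Set

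$$P=\sum_{t\notin T}x_t,\qquad \tilde P=\sum_{t\notin T}\tilde x_t,\qquad H=\sum_{t\in S\setminus T}x_t,\qquad \tilde H=\sum_{t\in S\setminus T}\tilde x_t .$$

*Step 1: two identities.* If $t\notin S$, then $T$ has the law of $T_t$ given $\mathcal G$. If $t\in S$, the same is true conditioned on $t\notin T$, an event of probability $h/s$. Since $s/h=1+k/h$,

$$\mathbb E[L\mid\mathcal G]=\mathbb E\big[P+\tfrac khH\mid\mathcal G\big].\tag{2}$$

Next choose $t$ uniformly from $U$. The pair $(U\setminus\{t\},t)$ has the same law as $T$ together with a uniform element of $S\setminus T$. Hence $\mathbb E[W/\ell\mid\mathcal G]=\mathbb E[\tilde H/h\mid\mathcal G]$, which gives

$$M=\mathbb E\big[\tfrac nh\tilde H\mid\mathcal G\big].\tag{3}$$

*Step 2: a fixed bag.* Condition on $T$, $\omega$ and the samples in $T$. Then $P$ and $\tilde P$ are each sums of independent loads, and they have the same mean $\mu$. So $[d_\eta(P,\mu)]_r$ and $[d_\eta(\tilde P,\mu)]_r$ are at most $\mathrm{Err}_n$.

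Condition further on all requests and samples. The set $S\setminus T$ is still a uniform $h$-subset of $[n]\setminus T$. Lemma 2.1(d) bounds both $[d_\eta(H,\frac hNP)]_r$ and $[d_\eta(\tilde H,\frac hN\tilde P)]_r$ by $\mathrm{Err}_s$.

Now consider the sequence

$$P+\tfrac khH,\qquad\tfrac nNP,\qquad\tfrac nN\mu,\qquad\tfrac nN\tilde P,\qquad\tfrac nh\tilde H .$$

The four consecutive $d_\eta$-distances have $r$-norms at most $\mathrm{Err}_s$, $2\,\mathrm{Err}_n$, $2\,\mathrm{Err}_n$ and $2\,\mathrm{Err}_s/p$. For the first one, write $\frac nNP=P+\frac kh\cdot\frac hNP$ and use subadditivity with $d_\eta(P,P)=0$. By Lemma 2.1(b) and (c), the $d_{4\eta}$-distance between the endpoints has $r$-norm $O(\mathrm{Err}_s/p)$.

*Step 3: averaging.* By (2), (3) and Jensen's inequality,

$$[d_{4\eta}(\mathbb E[L\mid\mathcal G],M)]_r=O(\mathrm{Err}_s/p).$$

Given $\mathcal G$, the decisions $\theta_t$ are independent. So $[d_\eta(L,\mathbb E[L\mid\mathcal G])]_r\le\mathrm{Err}_n$. One more use of Lemma 2.1(b) finishes the proof. ∎

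The applications also need a good offline solution on $U$. Take a policy with mean load $\mu^*$, apply it to all $n$ samples, and let $W^*$ be its load on $U$. The definition of $\mathrm{Err}_n$ and Lemma 2.1 give

$$[d_{2\eta}(W^*/q,\mu^*)]_r\le e^{2\eta}(\mathrm{Err}_\ell/q+\mathrm{Err}_n)=O(\mathrm{Err}_s/p).\tag{4}$$

## 4 Applications to Resource Allocation

Here the decisions $\theta_t$ are tentative: any decision that would exceed a budget is replaced by $\phi$. We keep the symbol $L$ for the tentative load. Values are unbounded and may be correlated with overload. The next lemma handles this for both of our algorithms.

**Lemma 4.1.** *Let $\epsilon\le1/4$. Let $U$ be uniform of size $qn$, or let it contain each index independently with probability $q$. Let $\mathcal A$ be an $\alpha$-approximation for budgets $q(1-\epsilon)B_f$. Suppose an algorithm imitates $\mathcal A$ on $U$, and that:*

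- (a) *$\|a(\theta)\|\le\epsilon q/4$ for every $\theta$;*
- (b) *for every policy whose mean load has norm at most $1-2\epsilon$, its load $W^*$ on $U$ satisfies $\Pr[\|W^*\|>q(1-5\epsilon/4)]\le\epsilon$;*
- (c) *$\mathbb E\big[\|L\|\,\mathbf 1\{\|L\|>1-\epsilon/4\}\big]\le\epsilon$.*

*Then the algorithm collects expected value at least $(\alpha-5\epsilon)\mathsf{Opt}$.*

*Proof.* We first bound the tentative value. Take any LP-feasible policy and replace each decision by $\phi$ with probability $2\epsilon$. Condition on $t\in U$ and on the request and decision of $t$.

The rest of $U$ can be coupled to lie inside an unconditioned copy of $U$. For independent sampling this is immediate. For fixed size, delete $t$ from the copy if it is present, and delete a random element otherwise. By (a) and (b), the policy's decisions on $U$ are feasible for $\mathcal A$ with conditional probability at least $1-\epsilon$.

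Summing over $t$ shows that the expected integral optimum on $U$ is at least $(1-\epsilon)(1-2\epsilon)q\,\mathsf{Opt}$. By imitation, the expected tentative value is at least $(\alpha-3\epsilon)\mathsf{Opt}$.

No decision is replaced outside the event $\mathcal B=\{\|L\|>1\}$. Since $L-a(\theta_t)$ is independent of $\gamma_t$, conditions (a) and (c) give

$$\Pr[\mathcal B\mid\gamma_t]\le\Pr[\|L-a(\theta_t)\|>1-\epsilon/4]\le\Pr[\|L\|>1-\epsilon/4]\le2\epsilon .$$

So there is a policy that selects $\theta$ with probability $\Pr[\mathcal B,\theta_t=\theta\mid\gamma_t]/(2\epsilon)$, and $\phi$ with the remaining probability. Its mean load is $\mathbb E[L\mathbf 1_{\mathcal B}]/(2\epsilon)$, which is feasible by (c). Its value is therefore at most $\mathsf{Opt}$. Hence the expected tentative value on $\mathcal B$ is at most $2\epsilon\,\mathsf{Opt}$. ∎

**Proof of Theorem 1.1(1).** Take $\eta=\epsilon/100$ and $r=\ln(2/\epsilon)$. Run Algorithm 1 with $\mathcal A$ as in Lemma 4.1. We check the three conditions.

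Consider a single decision that equals $\theta$ or $\phi$ with equal probability. It shows that $\|a(\theta)\|\le4\,\mathrm{Err}_1\le4c_0\epsilon p$, which gives (a).

Let $D=d_{5\eta}(L,M)$, and let $D'=d_{2\eta}(W^*/q,\mu^*)$ for a policy as in (b). By Theorem 3.2 and (4), both have $r$-norm at most $\epsilon/(4e)$ when $c_0$ is small. Since $\|W^*/q\|\le1-3\epsilon/2+D'$, Markov's inequality gives (b).

Finally, $\|M\|\le1-\epsilon$, so $\|L\|\le1-\epsilon/2+D$. The expectation in (c) is at most

$$\mathbb E[(1+D)\mathbf 1\{D>\epsilon/4\}]\le2\,\mathbb E(4D/\epsilon)^r\le2e^{-r}=\epsilon.\qquad∎$$

## 5 Applications to Load Balancing and Mixed Packing-Covering

**Proof of Theorem 1.1(2).** Let $\mu^*$ be the mean load of an optimal policy, and put $D'=d_{2\eta}(W^*/q,\mu^*)$. The offline guarantee gives $\|W\|\le\alpha\|W^*\|$. Therefore

$$\|L\|\le e^{5\eta}\|M\|+d_{5\eta}(L,M)\le\alpha e^{7\eta}\mathsf{Opt}+\alpha e^{5\eta}\,\mathbb E[D'\mid\mathcal G]+d_{5\eta}(L,M).$$

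Now apply (4) and Theorem 3.2. ∎

**Proof of Theorem 1.1(3).** Let $\mathcal A$ minimize $\mathrm{viol}_{2\eta}(W/q)$, and choose a policy with mean load $\mu^*\in\mathcal C$. The function $\mathrm{viol}_{2\eta}$ is convex, because it minimizes a jointly convex function over a convex set. Hence

$$\mathrm{viol}_{2\eta}(M)\le\mathbb E[d_{2\eta}(W^*/q,\mu^*)\mid\mathcal G].$$

Lemma 2.1(b) gives $\mathrm{viol}_{7\eta}(L)\le e^{7\eta}\big(d_{5\eta}(L,M)+\mathrm{viol}_{2\eta}(M)\big)$. Apply (4) and Theorem 3.2 again. ∎

## 6 Packing without Uniform Convergence

In this section, loads are 0/1, $p=1$, $n\ge2$ and $\epsilon\le1/2$. A list of decisions *collides* if some resource is used by all of them. The empty list collides, and so does every sublist of a colliding list. For a distribution $\nu$ on $\Theta$, let $\nu(f)$ be the probability of using resource $f$.

Call the system **$(b,\epsilon)$-Helly** if the following holds: whenever $\sup_f\nu(f)\le e^{-\epsilon}$, a list of $b$ independent draws from $\nu$ collides with probability at most $1/2$. This is a fractional Helly property in the spirit of [KL79]. Section 6.4 derives it from a small LP gap.

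Fix such a system. Let $D=64b^3\lceil4b\ln n\rceil$, and let $K$ be the least positive integer with $\epsilon K\ge D\ln((K+1)n)$. Then $K\ge2/\epsilon$ and $e^{-\epsilon K}\le\epsilon$. In this section put

$$q=\epsilon/K,\qquad J=\lceil4K^2\epsilon^{-2}\ln n\rceil,\qquad\kappa=1/J .$$

Both $K$ and $J$ are polynomial in $b$, $1/\epsilon$ and $\log n$.

> **Algorithm 2.** Assign each index independently to a uniformly random one of $J$ folds. When request $t$ arrives:
> 1. Form $T_t$ by including each index outside the fold of $t$ independently with probability $q/(1-\kappa)$.
> 2. Continue with steps 2 and 3 of Algorithm 1.

Let $U$ contain each index independently with probability $q$. Algorithm 2 imitates $\mathcal A$ on $U$. Let $W$ be the load of $\mathcal A$ on fresh requests indexed by $U$.

### 6.1 Independent Decisions Rarely Collide

**Lemma 6.1.** *If $\beta\ge1/n$ and $\sup_f\mu(f)\le\beta$, then $K$ independent draws from $\mu$ collide with probability at most $(e^{2\epsilon}\beta)^K$.*

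*Proof.* We may assume $e^\epsilon\beta<1$. We show that a few members of a colliding list determine a set of measure at most $e^\epsilon\beta$ that contains the whole list.

*One round.* Suppose a colliding list $X_1,\dots,X_K$ lies in a set $C$ with $\mu(C)>e^\epsilon\beta$. Let $\nu$ be $\mu$ conditioned on $C$, so that $\sup_f\nu(f)\le e^{-\epsilon}$. Let $Y$ consist of a Poisson number of independent draws from $\nu$, with mean $\lambda=8b^2$. Writing $+$ for concatenation, define

$$\Phi(Z)=\Pr[Z+Y\text{ collides}].$$

Start with $Z$ empty. While some $X_i$ satisfies $\Phi(Z+X_i)<e^{-1/(8b)}\Phi(Z)$, append it to $Z$. The list $Z$ collides, so $\Phi(Z)\ge\Pr[Y\text{ is empty}]=e^{-\lambda}$. The process therefore stops with $|Z|\le8b\lambda=64b^3$. At that point every $X_i$ belongs to

$$C'=\{\theta\in C:\ \Phi(Z+\theta)\ge e^{-1/(8b)}\Phi(Z)\}.$$

Let $\mathbb E_Z$ denote expectation conditioned on $Z+Y$ colliding. Expanding the Poisson probabilities gives, for independent $\theta_1,\dots,\theta_j\sim\nu$,

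$$\mathbb E_Z\big[|Y|(|Y|-1)\cdots(|Y|-j+1)\big]=\lambda^j\,\frac{\mathbb E\,\Phi(Z+\theta_1+\dots+\theta_j)}{\Phi(Z)}.$$

For $j=1$, this is at least $\lambda e^{-1/(8b)}\nu(C')$. For $j=b$, it is at most $\lambda^b/2$, because the independent lists $Z+Y$ and $(\theta_1,\dots,\theta_b)$ must both collide. Jensen's inequality applied to $(|Y|-b)_+^b$ then gives $\mathbb E_Z|Y|\le b+\lambda2^{-1/b}$. Using $2^{-1/b}\le1-1/(2b)$, we obtain

$$\nu(C')\le e^{1/(8b)}\Big(1-\frac3{8b}\Big)\le e^{-1/(4b)}.$$

*Counting.* Start from $C=\Theta$ and repeat. Within $\lceil4b\ln n\rceil$ rounds, the measure falls to at most $e^\epsilon\beta$. Record the indices chosen in each round, padding with blanks. There are at most $(K+1)^D$ records.

For a fixed record, the final set is determined by at most $D$ of the draws. All other draws must fall inside it. So the collision probability is at most

$$(K+1)^D(e^\epsilon\beta)^{K-D}\le((K+1)n)^D(e^\epsilon\beta)^K\le(e^{2\epsilon}\beta)^K.\qquad∎$$

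**Corollary 6.2.** *If $X$ is the total load of at most $n$ independent decisions, then*

$$[\|X\|_\infty]_K\le e^{2\epsilon}\max\{1,\|\mathbb EX\|_\infty\}+K.$$

*Proof.* Pad to $n$ decisions with $\phi$, and let $\mu$ be their average law. At least $(\|X\|_\infty-K)_+^K$ ordered $K$-tuples of distinct indices have colliding decisions. The expected number of such tuples is at most $n^K$ times the collision probability of $K$ draws from $\mu$. Apply Lemma 6.1. ∎

### 6.2 Weakly Dependent Bags

**Lemma 6.3.** *Let $T_1,\dots,T_K$ be random subsets of a finite set. Suppose the membership vectors of the elements are independent, with common law $\pi$ on $\{0,1\}^K$. Suppose also that $\pi\ge(1-\rho)\pi_\otimes$, where $\pi_\otimes$ is the product of the marginals of $\pi$ and $0<\rho\le\epsilon^2/(4K\ln n)$. If the functions $g_i$ take values in $[0,1]$ and $\mathbb Eg_i(T_i)\ge1/n$, then*

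$$\mathbb E\prod_ig_i(T_i)\ge\tfrac12(1-\epsilon)^K\prod_i\mathbb Eg_i(T_i).$$

*Proof.* Write $\pi=(1-\rho)\pi_\otimes+\rho\pi'$, and let $I$ be the set of elements drawn from $\pi'$. The two components have the same marginals, so each $T_i$ is independent of $I$. Given $I$ and all the sets $T_i\cap I$, the bags are independent. Therefore

$$\mathbb E\prod_ig_i(T_i)=\mathbb E\Big[\prod_iZ_i\Big]\prod_i\mathbb Eg_i(T_i),\qquad\text{where }Z_i=\frac{\mathbb E[g_i(T_i)\mid I,T_i\cap I]}{\mathbb Eg_i(T_i)}.$$

Tilt the product law of $T_i$ by $g_i$. The tilted law has density at most $n$, so its relative entropy is at most $\ln n$. Its marginal on $I$ has density $Z_i$.

Expand both relative entropies by the chain rule. By convexity, each term for the marginal is at most the corresponding term for the full law. Each term is present with probability $\rho$. This gives Shearer's inequality in the form $\mathbb E[Z_i\ln Z_i]\le\rho\ln n$.

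The function $z\ln z-z+1$ is nonnegative, and it is at least $\epsilon^2/2$ for $z\le1-\epsilon$. Since $\mathbb EZ_i=1$,

$$\Pr[Z_i\le1-\epsilon]\le2\rho\epsilon^{-2}\ln n\le1/(2K).$$

So with probability at least $1/2$, all the $Z_i$ exceed $1-\epsilon$. ∎

### 6.3 Transferring the Maximum Load

**Theorem 6.4.** *For every $(b,\epsilon)$-Helly set system and every offline rule, Algorithm 2 satisfies*

$$[\|L\|_\infty]_K\le e^{9\epsilon}\,[\|W\|_\infty]_K/q+O(JK).$$

*Proof.* Fix one fold $R$. Define $\gamma'_t=\gamma_t$ for $t\in R$ and $\gamma'_t=\tilde\gamma_t$ otherwise. The instance $\gamma'$ has law $\prod_t\mathcal D_t$ and is independent of $R$. Condition on $\gamma'$.

Let $\theta(t,T,\omega)$ be the decision for $t$ when $\mathcal A$ runs with seed $\omega$ on $(\gamma'_i)_{i\in T\cup\{t\}}$. Every decision made for the fold has this form. Let $L_R$ be the load of the fold, and set

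$$Y=\|\mathbb E[L_R\mid\gamma',R]\|_\infty,\qquad\Lambda=\max\{1,\ \mathbb E[\|W\|_\infty\mid\gamma']/q\},$$

where $W$ is evaluated on $\gamma'$. Let $\mu$ be the law of $\theta(t,U,\omega)$ for a uniform $t\in[n]$. For a fixed $t$, this decision does not depend on whether $t\in U$. Hence $n\mu(f)=\mathbb E[W_f\mid\gamma']/q\le\Lambda$.

*A coupling.* Draw independent copies $U_1,\dots,U_K$ of $U$ and independent seeds $\omega_i$. Generate $R$ by including each index outside $\bigcup_iU_i$ independently with probability $\kappa/(1-q)^K$. This probability is at most $\kappa/(1-\epsilon)$, and $R$ has the correct law.

Let $Q$ count the ordered tuples of distinct $t_1,\dots,t_K\in R$ for which the decisions $\theta(t_i,U_i,\omega_i)$ collide. We bound its expectation from both sides.

*Upper bound.* Given the bags and seeds, a fixed tuple of distinct indices lies in $R$ with probability at most $(\kappa/(1-\epsilon))^K$. Sum over tuples and apply Lemma 6.1 to $\mu$. This gives

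$$\mathbb E[Q\mid\gamma']\le\Big(\frac{\kappa e^{2\epsilon}\Lambda}{1-\epsilon}\Big)^K.\tag{5}$$

*Lower bound.* Given $R$, all the bags avoid $R$. The other indices have independent membership vectors with law

$$\pi=\frac{\mathrm{Ber}(q)^{\otimes K}-\kappa\,\delta_{\mathbf 0}}{1-\kappa}.$$

Its marginals have mean $q/(1-\kappa)$. Thus each $U_i$ has exactly the law of the bags that Algorithm 2 uses in this fold.

For $x\ne\mathbf 0$, we have $\pi(x)\ge(1-\kappa)^K\pi_\otimes(x)$. Also, $\pi(\mathbf 0)\ge(1-q)^K-\kappa\ge(1-2\kappa)\pi_\otimes(\mathbf 0)$. So Lemma 6.3 applies with $\rho=K\kappa$.

Choose a resource $f$ attaining $Y$. It may depend on $\gamma'$ and $R$. For $t\in R$, define

$$g_t(T)=\mathbb E_\omega\,a_f(\theta(t,T,\omega)),\qquad y_t=\mathbb E[g_t(U_1)\mid\gamma',R].$$

Then $y_t\le1$ and $\sum_{t\in R}y_t=Y$. The indices with $y_t\ge1/n$ carry mass at least $Y-1$. Over ordered tuples of distinct such indices, the products $\prod_iy_{t_i}$ sum to at least $(Y-K)_+^K$. Applying Lemma 6.3 to each tuple gives

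$$\mathbb E[Q\mid\gamma',R]\ge\tfrac12(1-\epsilon)^K(Y-K)_+^K.\tag{6}$$

*Conclusion.* We have $2^{1/K}\le e^\epsilon$ and $(1-\epsilon)^{-1}\le e^{2\epsilon}$. So (5) and (6) imply $[Y]_K\le e^{7\epsilon}\kappa[\Lambda]_K+K$.

Given $\gamma'$ and $R$, the algorithm's actual decisions in the fold are independent. Corollary 6.2 therefore gives

$$[\|L_R\|_\infty]_K\le e^{9\epsilon}\kappa[\Lambda]_K+O(K).$$

Sum over the $J$ folds, and use $[\Lambda]_K\le1+[\|W\|_\infty]_K/q$. ∎

### 6.4 Consequences

**Corollary 6.5.** *In SSPI on a $(b,\epsilon)$-Helly set system, an offline $\alpha$-approximation gives:*

1. *expected value $(\alpha-O(\epsilon))\mathsf{Opt}$ in Resource Allocation, at capacities $B\ge\mathrm{poly}(b,1/\epsilon,\log n)$;*
2. *expected makespan at most $\alpha\big(e^{11\epsilon}\mathsf{Opt}+\mathrm{poly}(b,1/\epsilon,\log n)\big)$ in Load Balancing, with loads measured in $\|\cdot\|_\infty$.*

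*For compact convex subsets of $\mathbb R^d$ with points as resources, one may take $b=O((d/\epsilon)\log(2d/\epsilon))$.*

*Proof.* For part 1, we may assume $\epsilon\le1/80$. Take $B\ge C_1JK/\epsilon$ for a large constant $C_1$. We apply Lemma 4.1 with accuracy $\epsilon'=20\epsilon$. Condition (a) is immediate.

For a policy as in (b), Corollary 6.2 gives $[\|W^*\|_\infty]_K\le e^{3\epsilon}q(1-2\epsilon')B$. By Markov's inequality, the probability in (b) is at most $e^{-12\epsilon K}\le\epsilon'$.

Theorem 6.4 gives $[\|L\|]_K\le e^{10\epsilon}(1-\epsilon')\le e^{-\epsilon'/2}$. The threshold $\tau=1-\epsilon'/4$ is at least $e^{-\epsilon'/3}$. So the expectation in (c) is at most $\mathbb E(\|L\|/\tau)^K\le e^{-\epsilon'K/6}\le\epsilon'$.

For part 2, apply Corollary 6.2 to an optimal policy restricted to $U$. This gives $[\|W\|_\infty]_K\le\alpha(e^{2\epsilon}q\,\mathsf{Opt}+O(K))$. Then use Theorem 6.4 and $1/q\le J$.

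Finally, suppose $b$ compact convex sets intersect, and let $x$ be their common point of least Euclidean norm. Apply Helly's theorem to these sets and the open ball of radius $|x|$ about the origin. It shows that $x$ is already the least-norm point in the intersection of at most $d$ of the sets.

Take a union bound over these subfamilies. If each point is covered with probability at most $e^{-\epsilon}$, the collision probability is at most $(b+1)^de^{-\epsilon(b-d)}$. This is at most $1/2$ for the stated $b$. ∎

To see why Theorem 1.1 does not cover convex sets, place $2^n$ points on a circle and label them by the subsets of $[n]$. Let $X_t$ be, with equal probability, either empty or the convex hull of the points whose label contains $t$. The point labelled $\{t:X_t=\emptyset\}$ has load zero, while its mean load is half the size of its label. Hence $\mathrm{Err}_n\ge n/(4B)$ at every tolerance.

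**Proof of Theorem 1.3.** We may assume $\epsilon\le1/10$. Let $b=\lfloor e^{5\epsilon}B_0\rfloor$, so that $(1+4\epsilon)B_0\le b\le2B_0$. We claim that the system is $(b,5\epsilon)$-Helly.

Suppose a distribution $\nu$ violates the property. Create $b$ independent requests, each with menu $\{\theta,\phi\}$ for $\theta\sim\nu$. Give every non-null decision value $1$. Accepting everything is LP-feasible at capacity $B_0$. So $\mathsf{Opt}$ is the expected number of non-null draws, which is at most $b$.

With probability more than $1/2$, all $b$ draws collide. In that case at least $b-B_0$ of them must be rejected, even in hindsight. The expected loss exceeds $(b-B_0)/2\ge2\epsilon b/(1+4\epsilon)\ge\epsilon\,\mathsf{Opt}$, contrary to the hypothesis.

Now apply Corollary 6.5 with an exact offline rule, and use $1/\epsilon\le B_0$. ∎

## 7 Lower Bounds

### 7.1 Proof of Theorem 1.2

For part 1, take $g=\lfloor n/2\rfloor$ and $w=1$. For part 2, take $g=pn$ and $w=\lfloor1/(2p)\rfloor\ge1/(4p)$. In both cases $2gw\le n$.

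**The hard instance.** Choose independent decisions $X_1,\dots,X_g$ attaining $\mathrm{Err}_g(10\eta,r)$. Draw independent copies $X_i'$ and uniform signs $\sigma_i$. For each $i$, create two groups of $w$ requests:

- *Flexible* requests have menu $\{X_i,X_i'\}$.
- *Forced* requests have menu $\{X_i\}$ if $\sigma_i=1$, and $\{X_i'\}$ otherwise.

All flexible requests arrive first. Any remaining requests have menu $\{\phi\}$. Put $V=\sum_ia(X_i)$ and $V'=\sum_ia(X_i')$. The target is the single point $c=w(V+V')$, which can always be reached exactly in hindsight.

Reveal the pairs $(X_i,X_i')$ to the algorithm. In part 1, the signs are the randomness of the known distributions. In part 2, they belong to the deterministic instance. By averaging, it is enough to prove the bound for this random construction.

**The hidden signs.** Let $I$ index the forced groups whose signs are hidden while the flexible requests are served. In part 1, $I=[g]$. In part 2, $I$ consists of the forced groups missed by the sample. Each $i$ then lies in $I$ with the same probability, which is at least $1-wp\ge1/2$.

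Write $y_i=(a(X_i)-a(X_i'))/2$. Then

$$L-c=Z+w\sum_{i\in I}\sigma_iy_i ,$$

where $Z$ is independent of the hidden signs given the pairs and $I$. Define

$$\psi(z)=\sup_f\frac{(|z_f|-(e^\eta-1)c_f)_+}{B_f}.$$

This function is even and convex, and $d_\eta(L,c)\ge\psi(L-c)$. The hidden signs are symmetric, so removing $Z$ cannot increase the expectation of $\psi^r$. Jensen's inequality over $I$ then gives

$$[d_\eta(L,c)]_r\ge\Big[\psi\Big(\frac w2\sum_{i\le g}\sigma_iy_i\Big)\Big]_r=\Big[\psi\Big(\frac w4(V-V')\Big)\Big]_r .$$

The equality holds because swapping $X_i$ and $X_i'$ preserves both their joint law and $c$.

For $\eta\le1/20$, we have $4(e^\eta-1)\le\tanh(5\eta)$ and $1+e^{10\eta}\le3$. By (1) and Jensen's inequality, the last expression is at least

$$\frac w6[d_{10\eta}(V,V')]_r\ge\frac w6[d_{10\eta}(V,\mathbb EV)]_r=\frac w6\,\mathrm{Err}_g(10\eta,r).$$

This proves part 2. Part 1 follows because $\mathrm{Err}_n\le3\,\mathrm{Err}_{\lfloor n/2\rfloor}$. ∎

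### 7.2 Random-Order Simulation Can Fail

The reduction of [FSW26] runs a random-order algorithm on the samples. It serves $\gamma_t$ from the state reached just before $\tilde\gamma_t$ was processed.

**Proposition 7.1.** *There is an SSPI Load Balancing instance with resources of VC dimension at most $2$, and a random-order algorithm with makespan at most $1$ on every realization, for which this reduction has expected makespan at least $n/4$. With any exact offline rule, Algorithm 1 has expected makespan $O(\log 2n)$ on the same instance.*

*Proof.* The non-null decisions are the half-open dyadic subintervals of $[0,1)$ of depth at most $n$. The resources are the points, with $B_f=1$. With probability $1/2$, a request is *active* and must take one of these intervals. Otherwise its menu is $\{\phi\}$.

The random-order algorithm maintains a current interval, initially $[0,1)$. On an active request, it assigns the left half and continues with the right half. On an inactive request, it continues with the left half. The intervals it assigns are disjoint.

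Now consider the indices whose sample is inactive and whose request is active. There are $n/4$ of them in expectation. The reduction gives each one the interval that became current after its sample was processed. These intervals are nested, so they share a point.

The bound for Algorithm 1 follows from Theorem 1.1(2) and Lemma A.1 with $\eta=r=1$. ∎

## Appendix A: Bounds on the Rounding Error

**Lemma A.1.** *Let $B=\inf_fB_f>0$, $\eta\in(0,1]$ and $r\ge1$.*

1. *For $m$ resources with loads in $[0,1]$, or for $m\times m$ matrix loads $0\preceq X\preceq I$,*
$$\mathrm{Err}_n=O\Big(\frac{\log 2m+r}{\eta B}\Big).$$
2. *For 0/1 loads, if the sets $\{\theta:a_f(\theta)=1\}$ have VC dimension $d$,*
$$\mathrm{Err}_n=O\Big(\frac{d\log(2n+1)+r}{\eta B}\Big).$$

*Proof.* In the matrix case, each unit vector $v$ is a resource with load $v^\top Xv$. Diagonal matrices give the case of $m$ resources.

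Let $V$ be the sum of the independent loads. We use two facts from [Tro12]:

- For independent symmetric matrices $Z_i$, $\mathbb E\operatorname{tr}\exp(\sum_i Z_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Z_i})$.
- For $0\preceq X\preceq I$ and real $\lambda$, $\log\mathbb Ee^{\lambda X}\preceq(e^\lambda-1)\mathbb EX$.

Together they give $\mathbb E\operatorname{tr}\exp(\lambda V-(e^\lambda-1)\mathbb EV)\le m$. Take $\lambda=\pm\eta$, and use $e^\eta-1\le\eta e^\eta$ and $1-e^{-\eta}\ge\eta e^{-\eta}$. Markov's inequality gives

$$\Pr[B\,d_\eta(V,\mathbb EV)>z]\le2m\,e^{-\eta z/e}.$$

Integrating this tail proves part 1.

For part 2, Jensen's inequality lets us replace $\mathbb EV$ by an independent copy $V'$. Condition on the $n$ unordered pairs of decisions. By the Sauer–Shelah lemma, the resources induce at most $(2n+1)^d$ patterns on them.

For each pattern, $V_f+V_f'$ is fixed, and $V_f-V_f'$ is a sum of at most $V_f+V_f'$ independent signs. Put $\tau=\tanh(\eta/2)\ge\eta/3$. Hoeffding's inequality gives

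$$\Pr[|V_f-V_f'|>\tau(V_f+V_f')+z]\le2e^{-2\tau z}.$$

Take a union bound over the patterns, apply (1), and integrate. ∎

## References

- [ABHM26] H. Abdi, K. Banihashem, M. Hajiaghayi, D. Mittal. On the strong matroid secretary conjecture and beyond. arXiv:2609.19118.
- [AD15] S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.
- [AFGS22] C. J. Argue, A. Frieze, A. Gupta, C. Seiler. Learning from a sample in online algorithms. NeurIPS 2022.
- [AKW14] P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. SODA 2014.
- [BMS15] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc., 2015.
- [Bre96] L. Breiman. Bagging predictors. Machine Learning, 1996; and Out-of-bag estimation, technical report, 1996.
- [CS24] M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.
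- [CZ26] A. Cristi, J. Zhang. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511.
- [DKL+24] P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, S. Singla. Online combinatorial allocations and auctions with few samples. FOCS 2024.
- [FSW26] M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343.
- [GM16] A. Gupta, M. Molinaro. How the experts algorithm can help solve LPs online. Math. Oper. Res., 2016.
- [GM26] A. Gupta, M. Molinaro. Learning packing and covering from samples. SODA 2026.
- [GSW25] R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. STOC 2025.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.
- [IHV20] P. Ivanisvili, R. van Handel, A. Volberg. Rademacher type and Enflo type coincide. Ann. of Math., 2020.
- [KL79] M. Katchalski, A. Liu. A problem of geometry in $\mathbb R^n$. Proc. Amer. Math. Soc., 1979.
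- [KRTV18] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. SIAM J. Comput., 2018.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
- [NP24] R. Nenadov, H. T. Pham. Short proof of the hypergraph container theorem. Preprint, 2024.
- [RST15] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields, 2015.
- [ST15] D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [TW26] Y. Teng, Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651.
- [YKK26] Z. Yang, R. Kumar, C. Kroer. Online generalized-mean welfare maximization: achieving near-optimal regret from samples. arXiv:2602.10469.
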